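\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\uD}{\underline{\mathrm{D}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Recycled quantum auxiliaries for secure communication over the fully quantum Gel'fand-Pinsker wiretap channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secret communication over a finite-dimensional quantum wiretap channel whose internal state is entangled with the sender. Anshu, Hayashi and Warsi proved an achievable rate for this model with two classical auxiliary variables. We enlarge their rate by adding quantum auxiliary registers, some of which are handed on from one channel use to the next. The new rate is evaluated on one channel use and needs no entanglement shared with the receiver in advance. Its supremum equals the secrecy capacity of every such channel. The dimensions of the registers are not bounded, so this formula is not an algorithm. The gain can be essentially as large as the input dimension allows. For every $k$ and every even $\ell\ge18$ we construct a channel with $\ell/2$ input qubits, and hence capacity at most $\ell$, on which the new rate is at least $\ell-4\log\ell-1$. On this channel the earlier rate is at most $4/\ell$ per use, even on blocks of up to $k$ uses. A variant whose coherent information is never positive retains the upper bound and half of the lower bound. For two classes of degradable channels in which the eavesdropper holds the whole environment, we reduce the capacity to a finite-dimensional concave maximization. We also remove the pinching constants from the earlier single-shot bound and give its decoding term the form of Gallager's bound.
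\end{abstract}

\section{Introduction}
In Wyner's wiretap channel \cite{Wyner}, a sender (Alice) conveys a message to a receiver (Bob) while hiding it from an eavesdropper (Eve). Quantum versions of the coding theorem were proved in \cite{CWY,Devetak}. In the model of Gel'fand and Pinsker \cite{GP}, the channel has a random state which Alice knows in advance. The classical combination of the two models was studied by Chen and Vinck \cite{CV} and by Chia and El Gamal \cite{CE}. Goldfeld, Cuff and Permuter \cite{GCP} improved the achievable rate by superposition coding, and Bunin et al.\ \cite{Bunin} added key generation.

In the fully quantum model the state is a quantum register and Alice holds its purification. Dupuis \cite{Dupuis} studied quantum communication in this model, with and without entanglement assistance. Anshu, Hayashi and Warsi \cite{AHW} extended the secrecy rate of \cite{GCP} to it. Related bounds have since been obtained for wiretap channels assisted by a noisy shared state \cite{CaiWinter} and for covert communication \cite{ZCW}. To our knowledge, the rate of \cite{AHW} remains the best published general bound with classical auxiliaries. Its regularization equals the capacity by a routine use of Fano's inequality.

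We give a larger rate which still involves only one use of the channel, together with a matching converse (Theorem \ref{main}). The main new ingredient is a memory. Alice and Bob may act as if they shared any entangled state, provided that the channel use returns that state. The state need not be distillable. Theorem \ref{gap} shows that this can raise the rate from almost zero to almost $2\log|A|$, where $A$ is the input system. No channel has a capacity above this value. The same theorem gives a large gain on channels where adding a coherent information to the rate of \cite{AHW} gives none. Corollary \ref{cor} evaluates the capacity for two degradable classes, and Theorem \ref{single} sharpens the single-shot bound of \cite{AHW}.

Several ideas come from earlier work. The entropies of our register $Q$ given the state and given the output appear in the rates of \cite{Dupuis}. We turn $Q$ into a classical variable by a random measurement, as in \cite{SVW,HOW}, using random phases as in \cite{Devetak} and interpolation as in \cite{Dupuis2}. Our converse uses the clock construction of entanglement catalysis \cite{Duan}. It also hides a correlated block among many independent sites, an idea related to port-based teleportation \cite{PBT} and convex splitting \cite{ADJ}. Exact formulas with unbounded auxiliaries were obtained for classical networks, by other means, in \cite{Li}. Yao and Jafar \cite{YJ} showed that entanglement can increase the capacity of a classical channel with state. Our example needs a very large gain of this kind. It combines the measurements of the Khot-Vishnoi game \cite{BRSW} with a hypercontractive argument in the spirit of \cite{GKKRW}. The single-shot bound rests on two trace inequalities from \cite{ChengLiu,CGHHL}.

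\section{Preliminaries}
All registers are finite dimensional, all alphabets are finite, and $\log$ is to base $2$. We write $H(\cdot|\cdot)$, $I(\cdot\,;\cdot|\cdot)$ and $\mathrm D(\cdot\|\cdot)$ for conditional entropy, conditional mutual information and relative entropy. Also, $[x]^+:=\max\{x,0\}$. We use the standard entropy inequalities and the Alicki-Fannes continuity bound \cite{Wilde}.

With the fidelity $\mathrm F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$, the purified distance is $\mathrm P:=\sqrt{1-\mathrm F^2}$ and the Bures distance is $\beta:=\sqrt{2-2\mathrm F}$. The sandwiched R\'enyi relative entropy is
\[
\uD_{1+\alpha}(\rho\|\sigma):=\tfrac1\alpha\log\Tr\big(\sigma^{-\frac{\alpha}{2(1+\alpha)}}\rho\,\sigma^{-\frac{\alpha}{2(1+\alpha)}}\big)^{1+\alpha}.
\]
For $\alpha>0$ it is at least $\mathrm D(\rho\|\sigma)$ and is non-increasing in $\sigma$. It tends to $\mathrm D(\rho\|\sigma)$ as $\alpha\to0$.

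The model consists of a channel $\cN_{AS\to BE}$ and a pure state $\phi_{S'S}$, of which Alice holds $S'$. Restricting $S$ to the support of $\phi_S$, we assume $\phi_S>0$. We denote the two marginal channels by $\cN_B$ and $\cN_E$, and put $\cN_S:=\Tr_A$.

\begin{fact}[Uhlmann's theorem, \cite{Wilde}]\label{uhl}
Let $\psi_{YZ}$ be pure and let $\tau_{YZ'}$ be any state. Some channel $Z\to Z'$ maps $\psi$ to a state whose fidelity with $\tau_{YZ'}$ is $\mathrm F(\psi_Y,\tau_Y)$.
\end{fact}

\begin{fact}[see {\cite[Section II]{AHW}}, \cite{Wilde}]\label{dist}
The Bures distance is a metric and contracts under channels. Further, $\mathrm P^2\le\beta^2\le(\ln2)\,\mathrm D$, and $\Tr\Lambda\rho\le2\Tr\Lambda\sigma+2\mathrm P(\rho,\sigma)^2$ for $0\le\Lambda\le\id$.
\end{fact}

For $0\le X\le Y$ let $\frac XY:=\int_0^\infty(Y+t)^{-1}X(Y+t)^{-1}dt$. This operator is positive and linear in $X$, and $\frac YY$ is the projector on the support of $Y$.

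\begin{fact}[Tilting inequality, \cite{ChengLiu}]\label{tilt}
For $X,Y\ge0$ and $\alpha\in(0,1)$, $\Tr\big[X^{1+\alpha}\frac{Y}{X+Y}\big]\le2\,\Tr[XY^\alpha]$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{CGHHL}}]\label{logineq}
Let $\rho$ be a state supported in the support of $\sigma\ge0$. For $N>0$ and $\alpha\in(0,1)$,
\[
\Tr\,\rho\,[\ln(\sigma+\rho/N)-\ln\sigma]\le\frac{1}{\alpha N^{\alpha}}\,2^{\alpha\uD_{1+\alpha}(\rho\|\sigma)}.
\]
\end{fact}

\begin{fact}[\cite{Ando}]\label{ando}
For $X,Y\ge0$, $\alpha\in(0,1)$ and $p\ge1$, $\|(X+Y)^\alpha-X^\alpha\|_p\le\|Y^\alpha\|_p$.
\end{fact}

\begin{fact}[Hypercontractivity, \cite{OD}]\label{hyper}
Let $x,x'\in\{\pm1\}^d$ consist of independent pairs of uniform signs with $\E x_ix_i'=\eta$. Every real function $f$ satisfies $\E f(x)f(x')\le\|f\|_{1+|\eta|}^2$, where the norm refers to the uniform distribution.
\end{fact}

\section{Main result}
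\begin{definition}[Code, error, secrecy]
An $(n,M,\varepsilon,\delta)$ code consists of channels $\mathcal E_m:S'^n\to A^n$, $m\in[1:M]$, and a measurement on $B^n$. For a uniform message, Bob errs with probability at most $\varepsilon$. The joint state of the message and $E^n$ is within purified distance $\delta$ of the product of its marginals.
\end{definition}

\begin{definition}
A rate $R$ is achievable if there are $(n,M_n,\varepsilon_n,\delta_n)$ codes with $\liminf\frac1n\log M_n\ge R$ and $\varepsilon_n,\delta_n\to0$. The secrecy capacity $C$ is the supremum of the achievable rates.
\end{definition}

Let $\rho_{UVAS}$ be classical on $UV$, with $\rho_S=\phi_S$. Theorem 1 of \cite{AHW} achieves the rate
\begin{equation}\label{Ra}
R_a:=\min\big\{I(V;B|U)-I(V;E|U),\ I(UV;B)-I(UV;S),\ I(UV;B)-I(U;S)-I(V;E|U)\big\}.
\end{equation}
We replace the state $\rho_{UVAS}$ by the following object.

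\begin{definition}[Recycling scheme]\label{scheme}
Take three states $\omega_{KK_B}$, $\omega_{KK_E}$, $\omega_{KK_S}$ with a common marginal $\omega_K$. Take a channel $\cA:KS'\to UVQA\tilde K$, where $U,V$ are classical and $\tilde K\equiv K$. For $T\in\{B,E,S\}$, let $\rho^T$ be the state on $UVQ\tilde KTK_T$ obtained by applying $\cA$ and then $\cN_T$ to $\omega_{KK_T}\otimes\phi_{S'S}$. These data form a \emph{recycling scheme} if
\begin{itemize}
\item[(B)] some channel $UVQBK_B\to K_B$ maps $\rho^B$ to $\omega_{\tilde KK_B}$;
\item[(E)] some channel $K_E\to UVEK_E$ maps $\omega_{\tilde KK_E}$ to $\Tr_Q\,\rho^E$;
\item[(S)] some channel $K_S\to UVQSK_S$ maps $\omega_{\tilde KK_S}$ to $\rho^S$.
\end{itemize}
The scheme is \emph{memoryless} if $K,K_B,K_E,K_S$ are trivial.
\end{definition}

\begin{theorem}\label{main}
For a recycling scheme put $\hat B:=BK_B$, $\hat E:=EK_E\tilde K$, $\hat S:=SK_S$, and
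\begin{equation}\label{Rr}
R_r:=\min\left\{\begin{array}{l}
H(V|U\hat E)-H(VQ|U\hat B),\\
\min\{H(UV|\hat S),\,H(UVQ|\hat S)\}-H(UVQ|\hat B),\\
H(U|\hat S)+H(V|U\hat E)-H(UVQ|\hat B)
\end{array}\right\},
\end{equation}
where an entropy involving $\hat T$ is computed in $\rho^T$. For every channel $(\cN,\phi)$ the following hold.
\begin{itemize}
\item[$(a)$] The rate $R_r$ of every recycling scheme is achievable.
\item[$(b)$] $C=\sup R_r$, where the supremum is over schemes with registers of arbitrary finite dimension.
\end{itemize}
\end{theorem}

By Fact \ref{uhl}, a memoryless scheme is just a state $\rho_{UVQAS}$, classical on $UV$, with $\rho_S=\phi_S$. If $Q$ is also trivial, the three lines of \eqref{Rr} are the three terms of \eqref{Ra}. Thus Theorem \ref{main} contains \cite[Theorem 1]{AHW}.

We explain the new registers. Alice's memory is $K$ and Bob's is $K_B$. Condition (B) says that they can restore their shared state after the channel use. Conditions (E) and (S) say that $K_E$ and $K_S$ are at least as informative as everything that has leaked into Eve's outputs and into the channel states, respectively. Given (B), these two conditions always hold when $K_E$ and $K_S$ are taken to purify $\omega_K$, by Fact \ref{uhl}. The register $Q$ adds the coherent information $-H(Q|UV\hat B)$ to every line, at the price $[-H(Q|UV\hat S)]^+$ in the second line. The codes do not assume that $\omega_{KK_B}$ is actually shared.

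The next theorem measures the gain. We note first that every channel has $C\le2\log|A|$. Indeed, the message $M$ is independent of $S^n$, so $I(M;B^n)\le I(M;A^n|S^n)\le2n\log|A|$.

\begin{theorem}\label{gap}
Let $k\ge1$, let $\ell\ge18$ be even, and let $q\in[0,1)$. There is a channel, depending on $k,\ell,q$, with $2\log|A|=\ell$ and the following properties.
\begin{itemize}
\item[$(a)$] Some recycling scheme has $R_r\ge(1-q)(\ell-4\log\ell-1)$.
\item[$(b)$] For every $j\le k$, every rate \eqref{Ra} of $(\cN^{\otimes j},\phi^{\otimes j})$ is at most $4j/\ell$.
\item[$(c)$] If $q\ge\frac12$, then $\cN_B$ is antidegradable, and the bound in $(b)$ also holds for the rate \eqref{Rr} of every memoryless scheme for $(\cN^{\otimes j},\phi^{\otimes j})$.
\end{itemize}
\end{theorem}

For some channels no memory is needed and the capacity can be computed.

\begin{corollary}\label{cor}
Suppose that $\cN_E$ is complementary to $\cN_B$ and is a degraded version of it. Put $f(\rho):=H(B)-H(E)$. The maxima below are over states $\rho_{AS}$ with $\rho_S=\phi_S$.
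\begin{itemize}
\item[$(a)$] If some maximizer of $f$ has $H(A)\ge H(S)$, then $C=\max f$.
\item[$(b)$] (State available to Bob.) Let $\mathcal P$ be a channel on $S$ with $\mathcal P(\phi_S)=\phi_S$ and $\cN_B\circ(\mathrm{id}_A\otimes\mathcal P)=\cN_B$. Suppose that $\mathcal P\circ\Tr_A$ is a degraded version of $\cN_B$. Put $g(\rho):=I(Q;B)-I(Q;\bar S)$, where $Q$ purifies $\rho$ and $\bar S$ is the output of $\mathcal P$. Then $C=\max\min\{f,g\}$.
\end{itemize}
In both cases the maximized function is concave.
\end{corollary}

For example, $\mathcal P$ may be the identity or may dephase a classical part of the state. The corollary is proved in the Appendix. There we also give a channel of type $(b)$, with a qubit input, on which no finite blocking of \eqref{Ra} reaches the capacity.

\section{Code construction in single-shot form}
Fix a distribution $p_{UV}$ and states $\rho_{AS|u,v}$ whose average has marginal $\phi_S$. Fix positive integers $M,N_1,N_2$ and $\alpha\in(0,1)$. The codebook and the encoder are those of \cite{AHW}. The decoder and the analysis differ.

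\noindent{\bf The codebook:} Draw $U_1,\dots,U_{N_1}$ independently from $p_U$. For $(m,i,j)\in[1:M]\times[1:N_1]\times[1:N_2]$, draw $V_{mij}$ independently from $p_{V|U_i}$.

\noindent{\bf Encoding:} Put $\tau^m_{AS}:=\frac1{N_1N_2}\sum_{i,j}\rho_{AS|U_i,V_{mij}}$. By Fact \ref{uhl}, Alice can choose $\mathcal E_m$ so that
\begin{equation}\label{enc}
\beta\big(\mathcal E_m(\phi_{S'S}),\tau^m_{AS}\big)=\beta(\phi_S,\tau_S^m).
\end{equation}

\noindent{\bf Decoding:} Put $X_{mij}:=\rho_{B|U_i,V_{mij}}^{1/(1+\alpha)}$ and $\Sigma:=\sum_{m,i,j}X_{mij}$. Bob measures $\{\frac{X_{mij}}{\Sigma}\}$, completed arbitrarily outside the support of $\Sigma$, and outputs $m$.

\noindent{\bf Average performance:} Put $G_u:=\sum_vp(v|u)\rho_{B|u,v}^{1/(1+\alpha)}$ and $G:=\sum_up(u)G_u$. Let $\rho_{V-U-E}:=\sum_up(u)\ket u\bra u\otimes\rho_{V|u}\otimes\rho_{E|u}$. Define
\begin{align*}
\Gamma_B&:=(MN_1N_2)^\alpha\,\Tr\,G^{1+\alpha}+(MN_2)^\alpha\sum_up(u)\,\Tr\,G_u^{1+\alpha},\\
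\Gamma_S&:=\frac{2^{\alpha\uD_{1+\alpha}(\rho_{US}\|\rho_U\otimes\rho_S)}}{\alpha N_1^\alpha}+\frac{2^{\alpha\uD_{1+\alpha}(\rho_{UVS}\|\rho_{UV}\otimes\rho_S)}}{\alpha(N_1N_2)^\alpha},\qquad
\Gamma_E:=\frac{2^{\alpha\uD_{1+\alpha}(\rho_{UVE}\|\rho_{V-U-E})}}{\alpha N_2^\alpha}.
\end{align*}

\begin{lemma}\label{avg}
The random code satisfies $\E\,\varepsilon\le4\Gamma_B+2\Gamma_S$ and $\E\,\delta^2\le8(\Gamma_S+\Gamma_E)$.
\end{lemma}
The proof is in Section \ref{secavg}.

\noindent{\bf Existence of good code:} Divide $\varepsilon$ and $\delta^2$ by their bounds in Lemma \ref{avg}. The sum of the two ratios has mean at most $2$, so it is at most $2$ for some codebook. This proves the following theorem.

\begin{theorem}\label{single}
There is a $(1,M,\varepsilon,\delta)$ code with $\varepsilon\le8\Gamma_B+4\Gamma_S$ and $\delta^2\le16(\Gamma_S+\Gamma_E)$.
\end{theorem}

Every term here is at most the corresponding term of \cite[Theorem 2]{AHW}. For $\Gamma_S$ and $\Gamma_E$ this is immediate, since the pinching constants are gone. For $\Gamma_B$, the duality relations \cite[Lemma 6]{HT}, together with the fact that the sandwiched divergence is at most the Petz divergence, give $\Tr\,G^{1+\alpha}\le2^{-\alpha\uD_{1-\alpha}(\rho_{UVB}\|\rho_{UV}\otimes\rho_B)}$. The same holds for each $G_u$. The term $\Gamma_B$ is a two-layer version of the Gallager-type bound of \cite{ChengLiu}.

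\section{Asymptotic analysis}
\subsection{Preparation}
Let $\rho_{XQAS}$ be classical on $X$. For each $x$, fix an eigenbasis $\{\ket i\}$ of $\rho_{Q|x}$. Let $W=(w_i)_i$ consist of independent uniform fourth roots of unity, independent of $X$. Put
\begin{equation}\label{phase}
\ket w:=\sum_iw_i\ket i,\qquad\rho_{AS|x,w}:=\bra w\rho_{QAS|x}\ket w.
\end{equation}
These operators have trace one by the choice of basis. Their mean over $w$ is $\rho_{AS|x}$, since $\E\ket w\bra w=\id_Q$.

\begin{lemma}\label{phaselem}
For $T\in\{B,E,S\}$ and $\alpha\in(0,1)$,
\[
-H(Q|TX)\le I(W;T|X)\le\tfrac1\alpha\log\big(2+2\cdot2^{\alpha\uD_{1+\alpha}(\rho_{XQT}\|\id_Q\otimes\rho_{XT})}\big).
\]
\end{lemma}
The proof is in Section \ref{secphase}.

\subsection{Proof of Theorem \ref{main}$(a)$}
We use repeatedly that a rate achievable for $k$ copies of the channel, divided by $k$, is achievable for one copy.

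\noindent{\bf Step 1: Classical auxiliaries.} This step recovers \cite[Theorem 1]{AHW}. Assume $R_a>0$. For small $\epsilon>0$ put
\[
R_2:=I(V;E|U)+\epsilon,\qquad R_1:=\max\{I(U;S),\,I(UV;S)-I(V;E|U)\}+\epsilon,\qquad R:=R_a-3\epsilon.
\]
Apply Theorem \ref{single} to $n$ copies, with $M=\lceil2^{nR}\rceil$ and $N_i=\lceil2^{nR_i}\rceil$. All the trace quantities are multiplicative. As $\alpha\to0$,
\[
-\tfrac1\alpha\log\Tr\,G^{1+\alpha}\to I(UV;B),\qquad-\tfrac1\alpha\log\textstyle\sum_up(u)\Tr\,G_u^{1+\alpha}\to I(V;B|U),
\]
and the three divergences tend to $I(U;S)$, $I(UV;S)$ and $I(V;E|U)$. Our choices give $R+R_1+R_2<I(UV;B)$, $R+R_2<I(V;B|U)$, $R_1>I(U;S)$, $R_1+R_2>I(UV;S)$ and $R_2>I(V;E|U)$. Hence $\Gamma_B,\Gamma_S,\Gamma_E$ decay exponentially for small fixed $\alpha$, and $R_a$ is achievable.

\noindent{\bf Step 2: Memoryless schemes.} Put $X=UV$ and $c_T:=-H(Q|TX)$. The three lines of \eqref{Rr} equal the three terms of \eqref{Ra} plus
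\begin{equation}\label{incr}
c_B,\qquad c_B-[c_S]^+,\qquad c_B,
\end{equation}
respectively. If $c_B<0$, Step 1 suffices. Otherwise weak monotonicity gives $c_E\le-c_B\le0$. Apply \eqref{phase} to $\rho^{\otimes k}$. Lemma \ref{phaselem}, with $k\to\infty$ and then $\alpha\to0$, gives
\[
I(W;B^k|X^k)\ge kc_B,\qquad I(W;S^k|X^k)\le k[c_S]^++o(k),\qquad I(W;E^k|X^k)=o(k).
\]
By the chain rule and \eqref{incr}, the rate \eqref{Ra} of the classical pair $(U^k,V^kW)$ is at least $kR_r-o(k)$. So $R_r$ is achievable.

\noindent{\bf Step 3: General schemes.} Start with $\omega_K$ and run $\cA$ on $S_1',\dots,S_k'$ in turn, feeding $\tilde K$ back as $K$. Let $K^{(t)}$ be the memory after $t$ steps. The resulting state on $U^kV^kQ^kA^kS^k$ is a memoryless scheme for $k$ copies of the channel. To bound its entropies, we may start from any of the extensions $\omega_{KK_T}$, because they have the same marginal. We call the added register $K_T^0$.

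For Bob, let $P_t:=K_B^0U^tV^tQ^tB^t$. By (B) and induction, some channel $P_t\to K_B$ maps the state of $K^{(t)}P_t$ to $\omega_{KK_B}$. With $Z=UVQ$,
\[
H(Z^k|B^kK_B^0)\overset a\le\sum_tH(Z_t|P_{t-1}B_t)\overset b\le kH(Z|\hat B),
\]
where $a$ follows from the chain rule and strong subadditivity, and $b$ follows from data processing. In the same way, $H(V^kQ^k|U^kB^kK_B^0)\le kH(VQ|U\hat B)$. Removing $K_B^0$ from the conditioning increases either entropy by at most $2\log|K_B|$.

For the channel state, let $P_t:=K_S^0U^tV^tQ^tS^t$. By (S) and induction, some channel $K_S\to P_t$ maps $\omega_{KK_S}$ to the state of $K^{(t)}P_t$. For $Z\in\{U,UV,UVQ\}$,
\[
H(Z^k|S^k)\overset a=\sum_tH(Z_t|Z^{t-1}S^t)\ge\sum_tH(Z_t|P_{t-1}S_t)\overset b\ge kH(Z|\hat S),
\]
where $a$ holds because $S_{t+1},\dots,S_k$ are independent of $Z^tS^t$, and $b$ follows from data processing.

For Eve, let $P_t:=K_E^0U^tV^tE^t$, which is produced from $K_E$ in the same way by (E). The registers $U_{t'}E_{t'}$ with $t'>t$ are the output of a channel acting on $K^{(t)}$. Hence
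\[
H(V^k|U^kE^k)=\sum_tH(V_t|V^{t-1}U^kE^k)\ge\sum_tH(V_t|P_{t-1}U_tE_tK^{(t)})\ge kH(V|U\hat E).
\]
The memoryless scheme therefore has rate at least $kR_r-2\log|K_B|$. Step 2 and the limit $k\to\infty$ complete the proof.

\section{Proof of Lemma \ref{avg}}\label{secavg}
Both parts use Lemma \ref{resolv} of the next section.

\subsection{Error analysis}
Suppose first that the channel input is $\tau^m_{AS}$. Fix $(m,i,j)$ and put $X:=X_{mij}$ and $Y:=\Sigma-X$. By Fact \ref{tilt}, this codeword is decoded wrongly with probability at most $2\Tr[XY^\alpha]$. Given $U_i=u$ and $V_{mij}$, the mean of $Y$ is at most $MN_1N_2G+MN_2G_u$. Therefore
\begin{align*}
\E\big[\Tr\,XY^\alpha\,\big|\,U_i=u\big]&\overset a\le\Tr\,G_u(MN_1N_2G+MN_2G_u)^\alpha\\
&\overset b\le(MN_1N_2)^\alpha\Tr\,G_uG^\alpha+\|G_u\|_{1+\alpha}\,\|(MN_2G_u)^\alpha\|_{(1+\alpha)/\alpha}\\
&=(MN_1N_2)^\alpha\Tr\,G_uG^\alpha+(MN_2)^\alpha\Tr\,G_u^{1+\alpha},
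\end{align*}
where $a$ follows from the operator concavity and monotonicity of $t^\alpha$, and $b$ follows from H\"older's inequality and Fact \ref{ando}. The average over $u$ is $\Gamma_B$. So the mean error on the input $\tau^m_{AS}$ is at most $2\Gamma_B$. By Fact \ref{dist}, \eqref{enc} and Lemma \ref{resolv}, the mean error on the true input is at most $4\Gamma_B+2\Gamma_S$.

\subsection{Secrecy analysis}
Let $\zeta_{ME}$ be the true state of the message and Eve's output, and put $\theta_E:=\frac1{N_1}\sum_i\rho_{E|U_i}$. Then
\[
\delta^2\overset a\le4\beta(\zeta_{ME},\zeta_M\otimes\theta_E)^2=\frac4M\sum_m\beta(\zeta_{E|m},\theta_E)^2\overset b\le\frac8M\sum_m\big[\beta(\phi_S,\tau^m_S)^2+\beta(\tau_E^m,\theta_E)^2\big].
\]
Here $a$ follows from the triangle inequality and $\beta(\zeta_E,\theta_E)\le\beta(\zeta_{ME},\zeta_M\otimes\theta_E)$, and $b$ follows from the triangle inequality and \eqref{enc}. By Fact \ref{dist} and Lemma \ref{resolv}, the mean is at most $8(\Gamma_S+\Gamma_E)$.

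\section{Channel resolvability lemma without pinching}
\begin{lemma}\label{resolv}
For every $m$, $(\ln2)\,\E\,\mathrm D(\tau^m_S\|\phi_S)\le\Gamma_S$ and $(\ln2)\,\E\,\mathrm D(\tau^m_E\|\theta_E)\le\Gamma_E$.
\end{lemma}
\begin{proof}
We adapt the one-layer argument of \cite{CGHHL}. Singular operators inside a logarithm are handled by adding $\epsilon\id$ and letting $\epsilon\to0$. By symmetry, the first quantity equals $\E\,\Tr\,\rho_{S|U_1,V_{m11}}(\ln\tau_S^m-\ln\phi_S)$. Put $\sigma_u:=\phi_S+\rho_{S|u}/N_1$. Given $(U_1,V_{m11})=(u,v)$, the mean of $\tau_S^m$ is at most $\sigma_u+\rho_{S|u,v}/(N_1N_2)$. The logarithm is operator concave and monotone, so the quantity is at most
\[
\E\,\Tr\,\rho_{S|U,V}\Big[\ln\Big(\sigma_U+\frac{\rho_{S|U,V}}{N_1N_2}\Big)-\ln\sigma_U\Big]+\E\,\Tr\,\rho_{S|U}\big[\ln\sigma_U-\ln\phi_S\big].
\]
Apply Fact \ref{logineq} to both terms, and use $\sigma_U\ge\phi_S$ in the first. This gives $\Gamma_S$.

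By joint convexity, $\mathrm D(\tau_E^m\|\theta_E)$ is at most the average over $i$ of $\mathrm D(\frac1{N_2}\sum_j\rho_{E|U_i,V_{mij}}\|\rho_{E|U_i})$. Given $(U_i,V_{mi1})=(u,v)$, the first argument has mean at most $\rho_{E|u}+\rho_{E|u,v}/N_2$. The same reasoning, with one use of Fact \ref{logineq}, gives $\Gamma_E$.
\end{proof}

\section{Proof of Lemma \ref{phaselem}}\label{secphase}
Fix $x$ and omit it from the notation. The state $\bra w\rho_{QT}\ket w$ has the same nonzero eigenvalues as $\rho_{QT}^{1/2}(\ket w\bra w\otimes\id)\rho_{QT}^{1/2}$, whose mean is $\rho_{QT}$. Concavity of the entropy gives $H(T|W)\le H(QT)$. This proves the lower bound.

For the upper bound, consider the linear map $Z\mapsto\Theta_w(Z):=\bra wZ\ket w-\Tr_QZ$ on operators of $QT$. For $Z$ of rank one, Cauchy-Schwarz gives $\E\|\bra wZ\ket w\|_1\le\|Z\|_1$. The singular value decomposition extends this to all $Z$, so $\E\|\Theta_w(Z)\|_1\le2\|Z\|_1$. Next, $\Theta_w(Z)=\sum_{i\ne j}\bar w_iw_j\bra iZ\ket j$, and the functions $\bar w_iw_j$ with $i\ne j$ are orthonormal. So $\E\|\Theta_w(Z)\|_2^2\le\|Z\|_2^2$. The Riesz-Thorin theorem for Schatten norms now gives, for $p=1+\alpha$,
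\[
\E\|\Theta_w(Z)\|_p^p\le2^{2-p}\|Z\|_p^p.
\]
Take $Z=\rho_T^{-\alpha/2p}\rho_{QT}\,\rho_T^{-\alpha/2p}$, for which $\|\Tr_QZ\|_p=1$. Then
\[
\E\,2^{\alpha\uD_{p}(\rho_{T|w}\|\rho_T)}=\E\|\bra wZ\ket w\|_p^p\le2^{p-1}\big(1+2^{2-p}\|Z\|_p^p\big)\le2+2\cdot2^{\alpha\uD_p(\rho_{QT}\|\id_Q\otimes\rho_T)}.
\]
Average over $x$. Since $I(W;T|X)=\E\,\mathrm D(\rho_{T|X,W}\|\rho_{T|X})$ and $\mathrm D\le\uD_p$, Jensen's inequality completes the proof.

\section{Proof of Theorem \ref{main}$(b)$}
For codes with $\varepsilon_n,\delta_n\to0$, Fano's inequality and the Alicki-Fannes bound give
\begin{equation}\label{fano}
\log M_n\le I(M;B^n)-I(M;E^n)+o(n).
\end{equation}
So it suffices to fix one code and find schemes whose rates approach $\frac1n[I(M;B^n)-I(M;E^n)]$. The difficulty is that the code may correlate an input with later states, whereas $\cA$ sees only the current state. We first remove these correlations from the average input.

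\subsection{Hiding the correlations}
Let $\sigma^m$ be the channel input on $(AS)^n$ for message $m$. Let $\sigma$ be the average input and $\rho_1,\dots,\rho_n$ its one-site marginals. Let $\mathcal X$ be the real space of Hermitian operators $X$ on $AS$ with $\Tr_AX=0$. For $\xi\in\mathcal X$ put $\eta_\xi:=\frac{\id_A}{|A|}\otimes\phi_S+\xi$. Fix a smooth, compactly supported probability density $\nu$ on $\mathcal X$ such that $\eta_\xi\ge\eta_0/2$ on its support. For an integer $J$ define the padding state
\[
\Omega:=\int\eta_\xi^{\otimes J}\,\nu(\xi)\,d\xi.
\]

Arrange $k=n(N+J)$ sites in $n$ rows. Fill the first $N$ columns with $\sigma^{M_1},\dots,\sigma^{M_N}$, for independent uniform messages. Fill the other $J$ sites of each row with a copy of $\Omega$. Finally, permute each row independently and uniformly. Let $U$ be the list of permutations and $V:=(M_1,\dots,M_N)$. Let $\tau$ be the average state on $(AS)^k$. Let $\theta$ be the state obtained in the same way when every $\sigma^m$ is replaced by $\rho_1\otimes\dots\otimes\rho_n$.

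\begin{lemma}\label{hide}
$\|\tau-\theta\|_1=O(NJ^{-3/2})$, where the constant does not depend on $N$ or $J$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the channel which appends $\Omega$ to one site and permutes the $J+1$ sites uniformly. Put $\Delta:=\sigma-\rho_1\otimes\dots\otimes\rho_n$. We replace the columns one at a time. A uniform permutation of a row absorbs a permutation of any subset of that row. Contractivity of the trace norm therefore gives
\begin{equation}\label{hybrid}
\|\tau-\theta\|_1\le N\|\mathcal F^{\otimes n}(\Delta)\|_1.
\end{equation}

We need two estimates on $\mathcal F$. We have $\mathcal F(X)=\int Y_\xi\,\nu(\xi)d\xi$, where
\[
Y_\xi:=\frac1{J+1}\sum_{j=0}^J\eta_\xi^{\otimes j}\otimes X\otimes\eta_\xi^{\otimes(J-j)}.
\]
If $X$ is Hermitian and traceless, Cauchy-Schwarz gives
\[
\|Y_\xi\|_1^2\le\Tr\big[Y_\xi^2(\eta_\xi^{-1})^{\otimes(J+1)}\big]=\frac{\Tr\,X^2\eta_\xi^{-1}}{J+1},
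\]
because the cross terms contain the factor $\Tr X$. Thus $\|\mathcal F(X)\|_1=O(J^{-1/2})$. If moreover $X\in\mathcal X$, then $(J+1)Y_\xi$ is the derivative of $\eta_\xi^{\otimes(J+1)}$ in the direction $X$. Integration by parts gives
\[
\|\mathcal F(X)\|_1\le\frac1{J+1}\int|\partial_X\nu(\xi)|\,d\xi=O(J^{-1}).
\]

In row $i$, the Hermitian operators split as $\mathbb R\rho_i\oplus\mathcal Y\oplus\mathcal X$, where $\mathcal Y:=\{\id_A\otimes Y:Y=Y^\dagger,\ \Tr\,Y=0\}$. Expand $\Delta$ in a product basis adapted to these splittings. The map $\Tr_A$ is injective on $\mathbb R\rho_i\oplus\mathcal Y$, and $\Tr_{A^n}\Delta=0$. Hence every term has a factor in $\mathcal X$. All one-site marginals of $\Delta$ vanish, so every term has a second traceless factor. Each term thus contributes $O(J^{-3/2})$ to $\|\mathcal F^{\otimes n}(\Delta)\|_1$. The number of terms is fixed, and \eqref{hybrid} proves the lemma.
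\end{proof}

Take $J=\lceil N^{3/4}\rceil$ and $N\to\infty$. Then $\|\tau-\theta\|_1\to0$ and $k/(nN)\to1$. For every value of $(U,V)$, the marginal on $S^k$ is $\phi_S^{\otimes k}$. Hence $I(UV;S^k)=0$. Also, $I(V;T^k|U)=NI(M;T^n)$ for $T=B,E$. The rate \eqref{Ra} of this ensemble is therefore
\begin{equation}\label{ideal}
N\,[I(M;B^n)-I(M;E^n)].
\end{equation}

\subsection{Construction of the scheme}
By construction and Carath\'eodory's theorem, $\theta$ is a finite mixture $\sum_zp_z\bigotimes_{t=1}^k\theta_{z,t}$ in which every factor has marginal $\phi_S$. Alice can generate it one site at a time. She prepares $\sum_z\sqrt{p_z}\ket z$. At step $t$, controlled on $z$, she applies an isometry $S_t'\to A_tC_t$ which turns $\phi$ into a purification of $\theta_{z,t}$. After $k$ steps, her memory (the label $z$ and $C^k$) purifies $\theta$.

By Fact \ref{uhl} and Lemma \ref{hide}, a measurement of this memory yields $(U,V)$ whose joint state with $(AS)^k$ is within trace distance $o(1)$ of the ensemble above. Each term of \eqref{Ra} is a combination of conditional entropies of $B^k$, $E^k$ or $S^k$. By the Alicki-Fannes bound, the rate \eqref{Ra} of the new ensemble differs from \eqref{ideal} by $o(k)$, whatever the size of $U$.

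It remains to write these $k$ steps as one recycling scheme, with $Q$ trivial. Let a clock $t$ be uniform on $\{0,\dots,k-1\}$. The register $K$ holds $t$ and Alice's memory after $t$ steps. The register $K_T$ holds $t$ and $T_1,\dots,T_t$. This defines $\omega_{KK_T}$ for $T=B,E,S$. The channel $\cA$ reads the clock and performs step $t+1$. If $t+1<k$, it advances the clock and outputs blank symbols for $U,V$. If $t+1=k$, it also performs the final measurement, outputs $U,V$, and resets the memory and the clock.

For (B), Bob appends $B$ to $K_B$ and advances his clock, or discards everything and resets the clock at the end of the block. For (E) and (S), suppose first that the new clock is nonzero. The required channel then splits off the last stored output, lowers the clock, and appends the blank symbols. If the new clock is zero, $\tilde K$ is in a fixed pure state, and the channel prepares the required state from scratch.

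Each $\hat T$ contains the clock, and $U,V$ are constant unless $t=k-1$. So every entropy in \eqref{Rr} is $1/k$ times the corresponding entropy of the block. Hence $R_r\to\frac1n[I(M;B^n)-I(M;E^n)]$ as $N\to\infty$. With \eqref{fano} and part $(a)$, this proves $C=\sup R_r$.

\section{Proof of Theorem \ref{gap}}
\subsection{A classical channel with state}
Put $d:=2^\ell$ and $c:=\ell^4$. Index the coordinates of $\{\pm1\}^d$ by $\mathbb F_2^\ell$, and multiply vectors coordinatewise. For $a\in\mathbb F_2^\ell$ let $h_a(i):=(-1)^{a\cdot i}$.

The state $s$ is uniform on $\{\pm1\}^d$ and the input is $a\in\mathbb F_2^\ell$. The channel draws a uniform function $\pi:\mathbb F_2^\ell\to[1:c]$ and uniform signs $z\in\{\pm1\}^c$. Its output is
\begin{equation}\label{cl}
Y=(\pi,y),\qquad y=s\,h_a\,(z\circ\pi).
\end{equation}

\begin{lemma}\label{cllem}
The Gel'fand-Pinsker capacity of \eqref{cl} is at most $3/\ell$. Consequently, $I(X;Y^j)-I(X;s^j)\le3j/\ell$ for every joint distribution of $(X,a^j,s^j)$ with $s^j$ uniform.
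\end{lemma}
\begin{proof}
For a function $g(s,a)\ge0$ define
\[
(\mathsf Sg)(s):=\sum_ag(s,a),\qquad f(x):=\sum_ag(xh_a,a),\qquad(\mathsf Tg)(\pi,y):=\E_zf(y\,(z\circ\pi)).
\]
If $2^{-d}g$ is the distribution of $(s,a)$, then $\mathsf Tg$ is the density of $Y$ with respect to the uniform distribution. For $p\in[1,2]$,
\[
\E f^p\le d^{p-1}\,\E_s\sum_ag(s,a)^p\le d^{p-1}\,\E(\mathsf Sg)^p,\qquad\text{so}\qquad\|f\|_p\le d^{p-1}\|\mathsf Sg\|_2.
\]
Write $\|\mathsf Tg\|_2^2$ with two independent sign vectors $z,z'$. Given these, $y\,(z\circ\pi)$ and $y\,(z'\circ\pi)$ consist of independent pairs of uniform signs with correlation $\eta=\frac1c\sum_iz_iz_i'$. Fact \ref{hyper} gives
\begin{equation}\label{two}
\|\mathsf Tg\|_2^2\le\E\|f\|^2_{1+|\eta|}\le\gamma\,\|\mathsf Sg\|_2^2,\qquad\gamma:=\E\,d^{2|\eta|}.
\end{equation}
We have $\E e^{\sqrt c|\eta|}\le2\cosh(c^{-1/2})^c\le2\sqrt e$. Also $d^{2|\eta|}=e^{\lambda\sqrt c|\eta|}$ with $\lambda=(2\ln2)/\ell\le1$. By Jensen's inequality, $\log\gamma\le\lambda\log(2\sqrt e)<3/\ell$.

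Both $\mathsf S$ and $\mathsf T$ are linear and preserve nonnegativity. We may therefore apply \eqref{two} to one coordinate at a time, which gives $\|\mathsf T^{\otimes n}g\|_2^2\le\gamma^n\|\mathsf S^{\otimes n}g\|_2^2$. For any encoder and any fixed message, $\mathsf S^{\otimes n}g\equiv1$. The output distribution then has relative entropy at most $\log\|\mathsf T^{\otimes n}g\|_2^2\le n\log\gamma$ from the uniform distribution. Thus $I(M;Y^n)\le3n/\ell$, and Fano's inequality bounds the capacity.

The last claim holds because $I(X;Y^j)-I(X;s^j)$ is an achievable rate for $j$ copies of the channel \cite{GP}.
\end{proof}

\subsection{The quantum channel}
Put $p:=1/(k\ell^2)$ and choose $L$ with $(1-p)^L\le1/\ell$. Let $A$ consist of $\ell/2$ qubits. The state $\phi_S$ is a product over four registers:
\begin{itemize}
\item $S_1\equiv A$, $S_2$ with basis $\{\pm1\}^d$, and $S_3$ with basis $\mathbb F_2^\ell$, all maximally mixed;
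\item $S_4=\mathbb C\oplus(\mathbb C^d)^{\otimes L}$, in the state $(1-p)\oplus p\,\id/d^L$.
\end{itemize}
The channel measures $AS_1$ in the Bell basis, with outcome $a\in\mathbb F_2^\ell$. It measures $S_2$ and $S_3$, with outcomes $s$ and $\kappa$. It measures which summand contains $S_4$, with outcome $t\in\{0,1\}$. Then it generates $Y$ by \eqref{cl}.

Bob receives $Y,\kappa,t$, and Eve receives $Y,a,s,t$. If $t=1$, all $L$ qudits go to Bob with probability $1-q$ and to Eve otherwise. The other party receives an erasure symbol.

\subsection{Proof of $(b)$ and $(c)$}
Let $X=UV$ be any auxiliary pair for $j\le k$ uses. Let $D$ consist of $\kappa^j$, $t^j$ and the qudits before they are routed. Data processing gives
\begin{equation}\label{ub}
I(X;B^j)-I(X;S^j)\le I(X;Y^j|D)-I(X;s^j|D).
\end{equation}
The right side is an average over the classical values $(\kappa^j,t^j)$. Given any of these values, $s^j$ is still uniform. If $t^j=0$, there are no qudits, and Lemma \ref{cllem} gives the bound $3j/\ell$. Otherwise we use the bound $I(X;a^j|s^jD)\le j\ell$, which holds because $a^j$ is classical. The second case has probability at most $jp$. Hence \eqref{ub} is at most $3j/\ell+j^2p\ell\le4j/\ell$, which proves $(b)$.

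The full environment of $\cN_B$ holds a copy of all of Bob's classical outputs, and it holds the qudits with probability $q$. For $q\ge\frac12$ it can simulate Bob by further erasure, so $\cN_B$ is antidegradable. Weak monotonicity and data processing then give $H(Q|B^jX)\ge0$ for every input. By \eqref{incr}, part $(c)$ follows from $(b)$.

\subsection{Proof of $(a)$}
The registers $K$ and $K_B$ hold a common counter $r\in[0:L]$, with
\[
\Pr\{r=L-i\}=p(1-p)^i\quad(0\le i<L),\qquad\Pr\{r=0\}=(1-p)^L.
\]
If $r\ge1$, they also hold $r$ maximally entangled pairs of qudits, and Bob's halves are all erased with probability $q$. Let $K_E$ and $K_S$ purify $\omega_K$, and let $U,Q$ be trivial.

For $x\in\{\pm1\}^d$ put $\ket{\psi_x}:=d^{-1/2}\sum_ix_i\ket i$. The channel $\cA$ acts as follows.
\begin{enumerate}
\item Alice measures $S'$ to learn $s,\kappa,t$. She draws a uniform $\mu\in\mathbb F_2^\ell$ and sets $V:=(\mu,\kappa)$.
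\item If $r\ge1$, she measures her first stored qudit in the orthonormal basis $\{\ket{\psi_{sh_b}}\}_{b\in\mathbb F_2^\ell}$, with outcome $b$. If $r=0$, she sets $b=0$.
\item She applies a Pauli operator to $S_1'$ and sends it as $A$, so that the Bell outcome is $a=b+\mu$.
\item If $t=0$, she discards the measured qudit, if any, and the counter becomes $\max\{r-1,0\}$. If $t=1$, she replaces her store by her halves of the $L$ new pairs.
\end{enumerate}
Bob knows $t$ and updates his store in the same way. The law of the counter is stationary under this update, so (B) holds. Conditions (E) and (S) then hold by Fact \ref{uhl}.

The key $\kappa$ is independent of $\hat E$, and $\mu$ is independent of $\hat S$. Hence $H(V|\hat E)\ge\ell$ and $H(V|\hat S)\ge\ell$. Bob knows $\kappa$, so
\[
R_r\ge\ell-H(\mu|\hat B)=I(\mu;\hat B).
\]

Consider the event that $r\ge1$ and Bob's store is not erased. Bob can recognize it, it is independent of $\mu$, and it has probability at least $(1-q)(1-1/\ell)$. On this event, $x:=sh_a$ is uniform and independent of $\mu$. The basis vectors are real, so Bob's first qudit $F$ is in the state $\psi_{xh_\mu}$. Averaging over $\mu$ makes it maximally mixed for every $(x,Y)$. Thus $H(F|Y)=\ell$.

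Given $Y=(\pi,y)$ and $\mu$, the qudit lies in the span of the $c$ vectors $\sum_{i:\pi(i)=e}y_ih_\mu(i)\ket i$, $e\in[1:c]$. Thus $H(F|Y\mu)\le4\log\ell$. We conclude that
\[
R_r\ge(1-q)(1-1/\ell)(\ell-4\log\ell)\ge(1-q)(\ell-4\log\ell-1).
\]
This completes the proof of Theorem \ref{gap}.

\section{Discussion}
We have enlarged the rate of \cite{AHW} to a formula which is tight for every finite-dimensional Gel'fand-Pinsker wiretap channel. The direct part rests on the observation that a restored memory costs only a constant number of bits over arbitrarily many uses. The converse rests on Lemma \ref{hide}, which shows that the auxiliary ensemble can always be generated causally. Advance knowledge of the states is then needed only to cover them with a codebook.

Theorem \ref{main}$(b)$ has a clear limitation. Its proof stores a whole block in the memory, so in general the supremum is no easier to compute than a regularized formula. Its use is that a well-chosen memory can be analyzed on one channel use, even when every short block fails, as in Theorem \ref{gap}. We leave open whether memoryless schemes suffice for all degradable channels in which Eve holds the environment. We also make no claim that the exponents given by Theorem \ref{single} are optimal.

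\section*{Appendix}
We prove Corollary \ref{cor} in three steps, and then give the example mentioned after it. The converse uses the degradability argument of \cite{DS}.

\noindent{\bf Step 1: Achievability.} Let $\psi_{QAS}$ purify $\rho_{AS}$. Apply Theorem \ref{main} to the memoryless scheme $\mathcal P(\psi)$ with trivial $U,V$. Its rate is
\[
\min\{0,H(Q|\bar S)\}-H(Q|B)=\min\{f(\rho),g(\rho)\}.
\]
In part $(a)$, take $\mathcal P$ to be the identity. Then $H(Q|\bar S)=H(A)-H(S)\ge0$ at the given maximizer, so the rate is $\max f$.

\noindent{\bf Step 2: The bound by $f$.} Given a code, let $\sigma^m$ be its inputs and $\sigma$ their average. Let $\bar\rho$ be the average of the one-site marginals of $\sigma$, so that $\bar\rho_S=\phi_S$. We write $f_n,g_n$ for the functions $f,g$ of $n$ copies.

Dilate the degrading map to an isometry $B\to E'F$, where $E'$ simulates $E$. Then $f=H(F|E')$. Hence $f_n$ is concave and subadditive over sites. It vanishes on pure states, so it is nonnegative. Therefore
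\[
I(M;B^n)-I(M;E^n)=f_n(\sigma)-\E_mf_n(\sigma^m)\le nf(\bar\rho).
\]
With \eqref{fano}, this proves $(a)$.

\noindent{\bf Step 3: The bound by $g$.} Dilate the second degrading map to an isometry $B\to\bar SF'$. Using a Stinespring dilation of $\cN_B$, whose environment has the same entropies as $E$, we may take the state of $Q\bar SF'E$ to be pure. Then
\[
g=I(Q;F'|\bar S)=H(F'|\bar S)+H(F'|E).
\]
So $g_n$ is also concave and subadditive. The message is independent of $\bar S^n$, and it can be obtained by measuring a purification $Q$ of $\sigma$. Thus
\[
I(M;B^n)=I(M;F'^n|\bar S^n)\le g_n(\sigma)\le ng(\bar\rho).
\]
Steps 2 and 3 involve the same $\bar\rho$, which proves $(b)$.

\noindent{\bf Step 4: An example.} Let $B=AS$ with $E$ trivial and $|A|=2$, and let $\phi_S$ have eigenvalues $\frac23,\frac16,\frac16$. Since $H(S)>1$, part $(b)$ with $\mathcal P=\mathrm{id}$ and $\rho=\frac{\id}2\otimes\phi_S$ gives $C=2$.

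On $j$ copies, with $X=UV$, the second term of \eqref{Ra} equals $H(A^j|S^j)-H(A^j|S^jX)$. By Carath\'eodory's theorem and compactness, its supremum is attained. It equals $2j$ only if $H(A^j|S^j)=-j$ in every conditional state. In such a state, $A^j$ is maximally mixed and independent of a purifying reference. The marginal on $S^j$ then has all eigenvalues at most $2^{-j}$. But these marginals average to $\phi_S^{\otimes j}$, which has the eigenvalue $(2/3)^j$. So for every $j$, the best rate \eqref{Ra} is strictly below $jC$.

\end{document}
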